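\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}

\title{\LARGE\bf Exact Expansion of a One-Dimensional Bose-Einstein Condensate in Nearly Minimum Time in the Thomas-Fermi Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stefanatos and Li found the shortest time $T_*(\gamma)$ in which a harmonic trap of bounded curvature expands a one-dimensional condensate by a factor $\gamma$, for monotone self-similar motion in the Thomas-Fermi approximation. We treat the full cubic Gross-Pitaevskii equation with fixed coupling. We construct an anharmonic trap that obeys the same curvature bound at every point and carries the initial ground state \emph{exactly} to the final one. If the Thomas-Fermi parameter $\eps$ is small and $\gamma\ge 7/5$, the transfer takes at most $T_*(\gamma)+O(\eps^{1/6})$, and no trap obeying the bound can achieve it in less than $T_*(\gamma)-O(\eps\sqrt{\ln(1/\eps)})$. Both estimates are uniform in $\gamma$, so for each fixed small $\eps$ the minimum time of exact expansion is $\ln\gamma+O(1)$. For each fixed $1<\gamma<7/5$ we determine the minimum time to within $0.3\%$ as $\eps\to0$.
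\end{abstract}

\section{INTRODUCTION}

Lowering the frequency of the trap that holds a Bose-Einstein condensate makes the cloud larger and more dilute, which is useful in atom interferometry \cite{Cronin}. A slow change leaves the condensate in its ground state. Shortcuts to adiabaticity aim at the same outcome in a short time. For condensates they were designed in \cite{Muga} from the scaling solutions of \cite{Kagan,Castin}, and were realized in \cite{Schaff}.

Stefanatos and Li \cite{SL} asked how short such a process can be in one dimension, when the curvature of the trap may never exceed its initial value in magnitude. They assumed a harmonic trap and a monotone self-similar expansion, and neglected the quantum pressure (the Thomas-Fermi approximation). The resulting planar control problem has a bang-bang solution, whose duration $T_*(\gamma)$ grows like the logarithm of the expansion factor $\gamma$. Later treatments beyond the Thomas-Fermi approximation also reduce the dynamics to an ordinary differential equation, through a variational or an effective scaling ansatz \cite{HMC,HModC}.

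These reductions do not give an exact transfer. The true ground states are not dilations of one another: when the bulk grows by $\gamma$, the boundary layer at its edge grows by $\gamma^{2/3}$ and the far tail by $\gamma^{3/4}$. Exact self-similarity can be restored by varying the coupling constant \cite{delCampo}. At fixed coupling, the fast-forward method \cite{Masuda,Torrontegui,Patra} gives exact transfers by anharmonic potentials, but comes with no bound on their curvature. Such a bound is delicate, since the curvature of the quantum pressure at the edge diverges in the Thomas-Fermi limit. We know of no earlier determination of the minimum time for exact transfer in this equation.

Here we show that exactness costs asymptotically no time. For a small Thomas-Fermi parameter and every $\gamma\ge7/5$, the fast-forward potential along a slightly slowed bang-bang path respects the curvature bound on the whole line. The proof rests on inequalities for the Hastings-McLeod solution of the Painlev\'e II equation, which describes the edge \cite{DPS,GP}, and on derivative estimates for the ground states that are uniform from the center to infinity. We then use the classical energy and virial identities to show that no admissible trap is asymptotically faster. For $1<\gamma<7/5$ our upper and lower bounds differ in the limit by a factor $1.003$.

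\section{FORMULATION OF THE PROBLEM IN TERMS OF OPTIMAL CONTROL}

Let $\omega_0$ be the initial trap frequency and $\mu_0$ the initial Thomas-Fermi chemical potential. We measure time in units of $1/\omega_0$, energy in units of $2\mu_0$, and length and density in units of the Thomas-Fermi radius and peak density. The Gross-Pitaevskii equation becomes
\begin{equation}\label{GPE}
i\eps\psi_t=-\frac{\eps^2}{2}\psi_{xx}+V(t,x)\psi+\frac12|\psi|^2\psi,
\qquad \int|\psi|^2dx=\frac43,\qquad \eps=\frac{\hbar\omega_0}{2\mu_0}.
\end{equation}
Solutions are taken in $C([0,T];\Sigma)$, where $\Sigma=\{\psi\in H^1(\mathbb R):x\psi\in L^2\}$. A real measurable potential is \emph{admissible} if $V(t,0)$ and $V_x(t,0)$ are bounded and
\[
|V_{xx}(t,x)|\le1 .
\]
For $V=u(t)x^2/2$ this is the constraint $|u|\le1$ of \cite{SL}.

Let $\Phi_b>0$ be the ground state in the trap $x^2/(2b^3)$, and $\mu_b$ its chemical potential. It minimizes
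\begin{equation}\label{energy}
\int\Big(\frac{\eps^2}{2}|\psi_x|^2+\frac{x^2}{2b^3}|\psi|^2+\frac14|\psi|^4\Big)dx
\end{equation}
at mass $4/3$. By strict convexity in the density, it is even and is the only positive stationary state of this mass \cite{LSY}. Its Thomas-Fermi radius is $b$.

\begin{problem}
For $\gamma>1$, find the infimum $T_{\min}(\eps,\gamma)$ of the times $T$ for which (\ref{GPE}), with some admissible $V$, has a solution with $\psi(0)=\Phi_1$ and $\psi(T)=\Phi_\gamma$ up to a constant phase.
\end{problem}

We first give a sufficient condition for such a transfer. Put $\theta=\ln b$ and
\begin{equation}\label{flow}
m(\theta,x)=\int_x^\infty\Phi_b^2,\qquad w=-\frac{m_\theta}{m_x},\qquad
\kappa=w_x,\qquad \nu=\kappa(1-\kappa)-(\kappa_\theta+w\kappa_x).
\end{equation}
Thus $w$ is the velocity of the level curves of $m$, and $\kappa$ is the local stretching exponent. The function $w$ is odd in $x$, while $\kappa$ and $\nu$ are even. Section III shows that, for small $\eps$ and $b\ge1$, these functions are smooth, $\kappa$ and $\nu$ are bounded, and $b\mapsto\Phi_b\in\Sigma$ is continuous. The following is the fast-forward construction of \cite{Masuda,Torrontegui}, in the flow-field form of \cite{Patra}.

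\begin{proposition}\label{ff}
Let $\eps$ be small. Let $b(t)\ge1$ have a Lipschitz derivative, with $b(0)=1$, $b(T)=\gamma$ and $\dot b(0)=\dot b(T)=0$. Suppose that for all $x$ and almost all $t$
\begin{equation}\label{cond}
b^{-3}-1\le A\le b^{-3}+1,\qquad\text{where}\quad
A=\kappa\,\frac{\ddot b}{b}-\nu\Big(\frac{\dot b}{b}\Big)^2 .
\end{equation}
Then $T_{\min}(\eps,\gamma)\le T$.
\end{proposition}

\begin{IEEEproof}
Set $\Theta=\dot\theta\int_0^xw$ and
\begin{equation}\label{trap}
\psi=\Phi_be^{i\Theta/\eps},\qquad
V=\frac{x^2}{2b^3}-\mu_b-\Theta_t-\frac12\Theta_x^2 .
\end{equation}
After division by $e^{i\Theta/\eps}$, the imaginary part of (\ref{GPE}) reads $(\Phi_b^2)_t+(\Phi_b^2\Theta_x)_x=0$, which follows from (\ref{flow}). The real part is the stationary equation for $\Phi_b$. The phase $\Theta$ vanishes at $t=0$ and $t=T$. Finally,
\[
V_{xx}=b^{-3}-\ddot\theta\kappa-\dot\theta^2(\kappa_\theta+w\kappa_x+\kappa^2)=b^{-3}-A,
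\]
so (\ref{cond}) says that $V$ is admissible.
\end{IEEEproof}

\section{OPTIMAL SOLUTION}

\begin{definition}
As in \cite{SL}, the $X$- and $Y$-trajectories are the solutions of $\ddot b=b^{-2}-ub$ with $u=-1$ and $u=1$, respectively. We write $b_X$ for the $X$-trajectory leaving $b=1$ from rest. We write $b_*$ for the monotone path that follows $b_X$ and then the $Y$-trajectory coming to rest at $b=\gamma$.
\end{definition}

The speeds on the two segments and the switching point $\beta=\beta(\gamma)$ are given by
\begin{equation}\label{speeds}
v_X^2=\frac{(b-1)(b^2+b+2)}{b},\qquad
v_Y^2=(\gamma-b)\Big(\gamma+b-\frac{2}{\gamma b}\Big),\qquad
\beta^2=\frac{\gamma^2-1}{2}+\frac1\gamma .
\end{equation}
The duration of $b_*$ is the time found in \cite{SL},
\begin{equation}\label{Tstar}
T_*(\gamma)=T_1+T_2=\int_1^\beta\frac{db}{v_X}+\int_\beta^\gamma\frac{db}{v_Y}
=\int_1^\gamma\frac{db}{\min(v_X,v_Y)} .
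\end{equation}
Since $v_Y^2\ge(\gamma-1)^2-(b-1)^2$, we have $T_2\le\pi/2$.

\begin{theorem}\label{main}
There are absolute constants $C,\eps_0>0$ such that, for all $0<\eps<\eps_0$ and all $\gamma\ge7/5$,
\[
T_*(\gamma)-C\eps\sqrt{\ln(1/\eps)}\ \le\ T_{\min}(\eps,\gamma)\ \le\ T_*(\gamma)+C\eps^{1/6}.
\]
If $1<\gamma<7/5$ and $\eps$ is small enough, depending on $\gamma$, the same lower bound holds and $T_{\min}(\eps,\gamma)\le1.003\,T_*(\gamma)$.
\end{theorem}

To prove the upper bounds we compute $\kappa$ and $\nu$ for three limiting flows, show that the true flow is everywhere close to one of them, and check (\ref{cond}). The lower bound comes last. We use the following known result; see \cite{HM} and \cite[Theorem 1, Remark 2.2, Proposition 2.1]{GP}.

\begin{theorem}\label{known}
The equation $q''=2zq+q^3$ has a unique solution with $q\sim\sqrt{-2z}$ as $z\to-\infty$ and $q\to0$ as $z\to+\infty$. It is positive and decreasing, with Airy-type decay at $+\infty$. At $-\infty$ it has an expansion $q=\sqrt{-2z}\,(1+O(|z|^{-3}))$ that may be differentiated term by term. For small $\sigma>0$ the equation
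\begin{equation}\label{stat}
\sigma^2\varphi''=(x^2-1+\varphi^2)\varphi
\end{equation}
has a unique positive solution $\varphi=\varphi_\sigma$ of finite energy, and uniformly on $\mathbb R$
\begin{equation}\label{GPas}
\varphi_\sigma(x)=\sqrt\delta\,\Big[q\Big(\frac{x^2-1}{2\delta}\Big)+O(\delta)\Big],\qquad\delta=\sigma^{2/3}.
\end{equation}
\end{theorem}

\subsection{The three limiting flows}

Define
\[
M_0(\chi)=\int_\chi^1(1-x^2)\,dx,\qquad M_1(z)=\int_z^\infty q^2,\qquad
s(\chi)=\int_1^\chi\sqrt{x^2-1}\,dx\quad(\chi\ge1).
\]
The limiting flows are given by the level curves of the following functions of $(\theta,x)$:
\begin{equation}\label{models}
\text{bulk: } M_0(x/b),\qquad
\text{edge: } b^{-2/3}M_1\Big(\frac{x-b}{b^{2/3}}\Big),\qquad
\text{tail: } b^{1/2}s(x/b).
\end{equation}
The quantities $\kappa,\nu$ of (\ref{flow}) depend only on the level curves. They are unchanged by a $\theta$-dependent translation of $x$ and by a constant dilation.

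\begin{proposition}\label{limits}
For each of the three flows, at every point,
\begin{equation}\label{range}
\frac23\le\kappa\le1,\qquad \nu=(1-\kappa)G\quad\text{with}\quad-\frac23\le G\le\frac{61}{80}.
\end{equation}
In the tail, moreover, $\kappa\le3/4$.
\end{proposition}

\begin{IEEEproof}
\emph{Bulk.} Here $w=x$, so $\kappa=1$ and $\nu=0$.

\emph{Tail.} Let $\chi=x/b$ and $h=s/s'$. Along a level curve $d\chi/d\theta=-h/2$, whence
\[
\kappa=1-\frac{h'}2,\qquad G=\kappa-\frac{hh''}{2h'}.
\]
We have $h=\chi/2-j$, where
\[
j=\frac{\operatorname{arccosh}\chi}{2\sqrt{\chi^2-1}}=\frac12\int_0^\infty\frac{dy}{\chi+\cosh y}.
\]
Put $k=-j'$. The integral shows that $j\le1/2$, $0<k\le1/6$, $k\le j/(\chi+1)$ and $0<-h''\le2k/(\chi+1)$. Hence $\kappa=3/4-k/2\in[2/3,3/4]$ and $G\ge\kappa$. Also $2h/(\chi+1)=1-(1+2j)/(\chi+1)\le1-4k$, so
\[
G-\frac34=\frac{-kh'-hh''}{1+2k}\le\frac{k(1/2-5k)}{1+2k}\le\frac1{80}.
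\]

\emph{Edge.} Let $p=-q'/q\ge0$ and $r=M_1/q^2$. The standard first integral $2M_1=q'^2-2zq^2-q^4/2$ (cf.\ \cite{TW}) gives
\begin{equation}\label{pr}
r'=2pr-1,\qquad p'=p^2-2z-q^2=2r-\frac{q^2}2 .
\end{equation}

We claim that $p'\ge0$. We have $p'=O(z^{-2})$ at $-\infty$, and $p'>-q^2/2$ everywhere, so a negative infimum of $p'$ would be attained. There $p''=0$, and differentiating $p'=p^2-2z-q^2$ twice gives $p'''=2p'(p'+q^2)-4p^2q^2<0$. This is impossible at a minimum.

By (\ref{pr}), $(q^2r')'=2q^2p'r$. Integration from $z$ to $\infty$ gives first $r'<0$ and then, since $p'\le2r$, the bound $-r'\le4r^3$. Thus
\[
a:=-2r'\quad\text{satisfies}\quad0<a\le\min(2,8r^3).
\]
Since $r\sim|z|/2$ at $-\infty$ and $r\to0$ at $+\infty$, we may use $r\in(0,\infty)$ as the independent variable. Put
\[
D=r\frac{d}{dr},\qquad u=1-a^2,\qquad y=-Du,\qquad B=64r^3\,\frac{1-a}{a}.
\]
From (\ref{pr}) we find $(3+u)/r=16(p-p^2r)$ and $p''+2pp'=2(1-a)$. Therefore
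\[
\frac{d}{dr}\,\frac{3+u}{r}=-16(p'+p^2),\qquad
\frac{d^2}{dr^2}\,\frac{3+u}{r}=64\,\frac{1-a}{a}.
\]
The first identity gives $y=16r^2p'-4a+2a^2$, so $y$ is bounded, and is $O(r^3)$ as $r\to0$. Let $\cM=(D-1)(D-2)$, so that $\cM F=r^3(F/r)_{rr}$. The second identity and its derivative read
\begin{equation}\label{Meq}
\cM u=B-6,\qquad \cM y=\frac{32r^3y}{a^3}-3B .
\end{equation}

We apply the following comparison principle. If $\limsup F/r\le0$ as $r\to0$ and as $r\to\infty$, and $\cM F\ge0$ wherever $F>0$, then $F\le0$. Indeed, on a component of $\{F>0\}$ the function $F/r$ would be convex and would tend to zero at both ends. In each application below, the boundary conditions follow from the bounds on $a$ and $y$ just obtained.

(i) Let $a_0=r^3/(r^3+3/32)$ and $F=1-a_0^2-u$. Since $Da_0=3a_0(1-a_0)$,
\[
\cM(1-a_0^2)=2(1-a_0)\big[1+a_0+9a_0^2(3a_0-1)\big]\ge0 .
\]
Where $F>0$ we have $a>a_0$, so $B<6$ and $\cM u<0$. Hence $F\le0$. It follows that $0<a<1$ and $B\ge6$. The second equation in (\ref{Meq}) can now be written
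\[
\cM y=B\Big(\frac{y}{2a^2(1-a)}-3\Big).
\]

(ii) Let $F=u-5/(16r^3)$. From $12a(1+a)\le20a^2+9/2$ and the arithmetic-geometric mean inequality we get $a(1+a)(26-20a^2)\le20$. Where $F>0$,
\[
B=\frac{64r^3u}{a(1+a)}>\frac{20}{a(1+a)}\ge6+20u,
\]
and so $\cM F>20F>0$, because $\cM r^{-3}=20r^{-3}$. Hence $F\le0$, that is, $B\le20/(a(1+a))$.

(iii) Let $F=y-5u$. Where $F>0$,
\[
\cM F\ge B\Big(\frac{5(1+a)}{2a^2}-8\Big)+30 .
\]
If the bracket is negative, then by (ii) and $1+a\ge2\sqrt a$ the right side is at least
\[
50a^{-3}-80a^{-3/2}+30=10(5a^{-3/2}-3)(a^{-3/2}-1)\ge0 .
\]
Hence $y\le5u$.

(iv) The choice $F=-y$ gives $y\ge0$. Now let $y_0=\frac32u(1-u)\le\frac38$ and $F=y_0-y$. Where $F>0$ we have $\cM y\le-\frac32B$ and
\[
\cM y_0=\tfrac32(1-2u)(B-6-2u)+2y_0-3y^2\ge\tfrac32(1-2u)(B-6-2u).
\]
So $\cM F\ge\frac32[(2-2u)B-(1-2u)(6+2u)]>0$ there, by (i). Hence $y\ge y_0$.

Along a level curve of the edge flow, $z=(x-b)/b^{2/3}$ obeys $dz/d\theta=-2r/3$. Therefore $\kappa=\frac23(1-r')=(2+a)/3$, the derivative of $\kappa$ along the curve is $y/18$, and
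\[
G=\frac{2+a}{3}-\frac{y}{6(1-a)} .
\]
By (iii), $G\ge-1/6-a/2\ge-2/3$. By (iv),
\[
12\Big(\frac34-G\Big)\ge3a^3+3a^2-4a+1=3a\Big(a-\frac12\Big)^2+6a^2-\frac{19}4a+1>0 .
\]
\end{IEEEproof}

\subsection{Uniform convergence to the limiting flows}

Below, $c$ and $C$ denote positive constants independent of $\sigma$ and $x$, and $\asymp$ means comparable up to such constants. Write $f=\ln\varphi_\sigma$ and $M(\chi,\sigma)=\int_\chi^\infty\varphi_\sigma^2$. We use the weights
\[
W=\delta+|x^2-1|,\qquad
d=\Big(\frac{(x^2-1)^2+\delta^2}{1+x^2}\Big)^{1/2},\qquad
\Lambda=1+\frac{s(\max(|x|,1))}{\sigma}.
\]
They satisfy
\begin{equation}\label{weights}
d\asymp\delta+\big||x|-1\big|\asymp\frac{W}{1+|x|},\qquad |d'|+|dd''|\le C,\qquad
\frac{\sigma}{\sqrt W}\le\delta\le Cd .
\end{equation}
Also, $W$ varies by a bounded factor on intervals of length $\delta$.

By (\ref{GPas}), $\varphi^2\le C\delta$ for $|x|\ge1$, and $\varphi^2\asymp W$ on $|x|\le1+Z\delta$ for any fixed $Z$. Let $P=x^2-1+\varphi^2$. The function $f'$ solves the Riccati equation $\sigma^2(f''+f'^2)=P$ without blowing up on $[x-\delta,x+\delta]$, so
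\begin{equation}\label{ric}
\sigma|f'(x)|\le\max_{[x-\delta,x+\delta]}|P|^{1/2}+\sqrt\delta\le C\sqrt W .
\end{equation}
For $x\ge1$ the function $\varphi$ is convex and decreasing. There $-\sigma f'\ge\sqrt{x^2-1}$, since otherwise the Riccati equation would drive $f'$ to zero at a later point. Using convexity on $[1,1+\delta]$, and integrating, we obtain for $x\ge1$
\begin{equation}\label{tailb}
-\sigma f'\asymp\sqrt W,\qquad
c\delta e^{-C\Lambda}\le\varphi^2\le C\delta e^{-2\Lambda},\qquad
M(x,\sigma)\asymp\frac{\sigma\varphi^2}{\sqrt W}.
\end{equation}

\begin{proposition}\label{analytic}
For small $\sigma$, $\varphi_\sigma(x)$ is smooth in $(x,\sigma)$ and $\sigma\mapsto\varphi_\sigma\in\Sigma$ is continuous. For $\chi\ge-1/2$ and $j+k\ge1$,
\[
d(\chi)^j\sigma^k\,\big|\partial_\chi^j\partial_\sigma^k\ln M\big|\le C_{jk}\,\Lambda(\chi).
\]
\end{proposition}

\begin{IEEEproof}
We continue $\ln M$ analytically and apply Cauchy's estimates. Let
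\[
\cL g=-\sigma^2(g''+2f'g')+2\varphi^2g,\qquad
\|g\|=\sup_{\mathbb R}\Big(\frac{|g|}{\Lambda}+\frac{\sigma|g'|}{\sqrt W}\Big).
\]

We first show that for continuous $F$ with $|F|\le W$, the equation $\cL g=F$ has a unique solution of finite norm, and that $\|g\|\le C$. Put $Q=C_0+\ln(1+\delta/\varphi^2)$ and $Y=\delta/(\delta+\varphi^2)$. Then
\[
\cL Q=2YP+2Y(2Y-1)\sigma^2f'^2+2\varphi^2Q .
\]
Where $|x|\ge1+\delta$ and $\varphi^2\le\delta$, this is at least $P\ge cW$. The remaining points lie in $|x|\le1+C\delta$, where $\varphi^2\ge cW$ and the first two terms are $O(W)$. So $\cL Q\ge cW$ on $\mathbb R$ for large $C_0$, and $Q\le C\Lambda$ by (\ref{tailb}). Solving Dirichlet problems on growing intervals, with $Q$ as a barrier, we obtain a solution with $|g|\le C\Lambda$.

For any such solution, $\varphi^2g'$ has limits at $\pm\infty$, and they vanish because $g$ grows at most polynomially. If $F=0$, multiplying by $\varphi^2\bar g$ and integrating gives $g=0$. In general
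\[
\sigma^2\varphi^2g'(x)=\int_x^\infty\varphi^2(F-2\varphi^2g).
\]
For $x\ge1$ the integrand is $O(\varphi^2W)$ and decays exponentially on the scale $\sigma/\sqrt{W(x)}$, so $\sigma|g'|\le C\sqrt W$. The case $x\le-1$ is symmetric. For $|x|\le1$, rescale an interval of length $\sigma/\sqrt{W(x)}$ about $x$ to unit length. The coefficients, the right side and $g$ are then bounded, hence so is the derivative. This proves $\|g\|\le C$.

For small $\alpha,\lambda$ let $\tilde x=x+\alpha d(x)$ and $N=(\tilde x'/(1+\lambda))^2$. For real parameters, $e^{f+g}$ solves (\ref{stat}) in the variable $\tilde x$, with $\sigma(1+\lambda)$ in place of $\sigma$, exactly when
\begin{equation}\label{fixed}
\cL g=\sigma^2g'^2-\sigma^2\frac{\tilde x''}{\tilde x'}(f'+g')
-\big[N(\tilde x^2-1)-(x^2-1)\big]-\varphi^2\big(Ne^{2g}-1-2g\big).
\end{equation}
Now let $\alpha,\lambda,g$ be complex, with $\varrho=|\alpha|+|\lambda|$ small and $\|g\|\le1/2$. By (\ref{weights}), (\ref{ric}) and $\varphi^2\Lambda^2e^{\Lambda}\le CW$, the right side of (\ref{fixed}) is bounded by $C(\varrho+\|g\|^2)W$, and it is holomorphic in $(g,\alpha,\lambda)$. Composed with $\cL^{-1}$, it is therefore a contraction on a small ball, uniformly in $\sigma$. For $\varrho<c$ we get a solution $g$, holomorphic in $(\alpha,\lambda)$, with $\|g\|\le C\varrho$. For real parameters $g$ is real, and the uniqueness in Theorem \ref{known} gives $\varphi_{\sigma(1+\lambda)}(\tilde x)=\varphi(x)e^{g(x)}$. This proves the smoothness and continuity, and shows that
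\[
\tilde M(\alpha,\lambda)=\int_\chi^\infty\varphi^2e^{2g}\,\tilde x'\,dx
\]
is a holomorphic extension of $M(\chi+\alpha d(\chi),\sigma(1+\lambda))$.

If $\chi\le1$, then $|\tilde M-M|\le C\varrho\int_\chi^\infty\varphi^2e^\Lambda\le C\varrho M$, since the part $x\ge1$ of the integral is $O(\delta^2)$ and $M\ge c\delta^2$. If $\chi\ge1$, put $\Delta(x)=f(\chi)-f(x)$ for $x\ge\chi$. By (\ref{tailb}), $|g(x)-g(\chi)|\le C\varrho\Delta(x)$, so
\[
\big|e^{-2g(\chi)}\tilde M-M\big|\le C\varrho\,\varphi(\chi)^2\int_\chi^\infty e^{-\Delta}\le C\varrho M .
\]
In both cases $\ln(\tilde M/M)$ is holomorphic and $O(\Lambda(\chi))$ on a fixed bidisc. Cauchy's estimates complete the proof.
\end{IEEEproof}

We also need the values of $M$. Let $z=(\chi-1)/\delta$ and fix $Z\ge1$. Then
\begin{align}
M&=M_0(\chi)\,\big(1+O(\sqrt\delta)\big),&&-\tfrac12\le\chi\le1-\tfrac12\sqrt\delta,\label{asa}\\
M&=\delta^2M_1(z)\,\big(1+O_Z(\sqrt\delta)\big),&&-2\sqrt\delta\le\chi-1\le2Z\delta,\label{asb}\\
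\ln(M/\delta^2)&=-\frac{2s(\chi)}{\sigma}\,(1+o(1)),&&z\to+\infty,\ \text{uniformly in }\sigma.\label{asc}
\end{align}
For (\ref{asa}), note that (\ref{GPas}) gives $\varphi^2=1-x^2+O(\delta)$ on $[-1,1]$, so $M=M_0+O(\delta(1-\chi)+\delta^2)$. For (\ref{asb}), integrate the square of (\ref{GPas}) over $[\chi,2]$ in the variable $(x^2-1)/(2\delta)$, whose initial value is $z(1+O(\sqrt\delta))$. The range $x\ge2$ is negligible by (\ref{tailb}). For (\ref{asc}), the two bounds on $f'$ above give $-\sigma f'(\chi)=\sqrt{\chi^2-1}\,(1+O(z^{-1/2}))$ for $z\ge1$. We integrate this and use (\ref{tailb}) together with $W/\delta\le C\Lambda^2$.

\begin{proposition}\label{close}
For every $\zeta>0$ there is a constant $C_\zeta$ such that the following holds for all sufficiently small $\eps$. For every $b\ge1$ and $x\in\mathbb R$ there are $\kappa_0\in[2/3,1]$ and $G\in[-2/3,61/80]$ with
\[
|\kappa-\kappa_0|+|\nu-(1-\kappa_0)G|\le\zeta(1-\kappa_0)+C_\zeta\,\eps_b,
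\qquad \eps_b=\eps^{1/6}b^{-1/12}.
\]
\end{proposition}

\begin{IEEEproof}
Let $n(\sigma)=\frac32M(0,\sigma)=1+O(\delta)$. Scaling (\ref{stat}) gives
\[
\Phi_b(x)=b^{-3/2}\ell\,\varphi_\sigma(x/\ell),\qquad m=\frac{M(x/\ell,\sigma)}{n},
\qquad\text{where}\quad \ell=bn^{-1/3},\quad\sigma=\eps b^{-1/2}n^{2/3}.
\]
By Proposition \ref{analytic}, all derivatives of $\ln n$ with respect to $\ln\sigma$ are bounded. By interpolation, each is $O(\sqrt\delta)$. So the last equation determines $\sigma$ as a smooth function of $b\ge1/2$. Moreover, $\ln\ell-\theta$ and $\ln(\sigma/\eps)+\theta/2$ are $O(\sqrt\delta)$, together with their $\theta$-derivatives.

By symmetry it suffices to consider a point $(\theta_0,x_0)$ with $x_0\ge0$. Let $\ell_0,\sigma_0,\delta_0$ be the values at $\theta_0$, let $\chi_0=x_0/\ell_0$, and let $d_0,\Lambda_0$ be the weights at $\chi_0$. Use the coordinates
\[
\tau=\theta-\theta_0,\qquad\xi=\frac{x-\ell(\theta)}{d_0\ell_0},
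\]
which leave $\kappa$ and $\nu$ unchanged. The $\xi$-coordinate of our point is bounded. By Proposition \ref{analytic}, $H=\Lambda_0^{-1}\ln m$ is bounded in $C^6$, up to an additive constant, on a square of fixed small size about the point. We compare it with the function $H_0$ defined by
\[
\Lambda_0H_0=\begin{cases}
\ln M_0(1+d_0\xi e^{-\tau}),&\chi_0-1\le-\sqrt{\delta_0},\\[2pt]
\ln M_1(d_0\xi e^{-2\tau/3}/\delta_0)-2\tau/3,&-\sqrt{\delta_0}<\chi_0-1\le Z\delta_0,\\[2pt]
-2e^{\tau/2}s(1+d_0\xi e^{-\tau})/\sigma_0,&\chi_0-1>Z\delta_0 .
\end{cases}
\]
Its level curves are those of (\ref{models}), up to translation and dilation.

Up to an additive constant, $H_0$ is bounded in $C^6$ on the square, and $|\partial_\xi H_0|\ge c$. In the first and third cases this follows from the explicit formulas, since $|\xi|\asymp1$, and the constants do not depend on $Z$. In the second case it follows from the expansion of $q$, with constants depending on $Z$. By (\ref{flow}), $\kappa$ and $\nu$ are polynomials in $1/H_\xi$ and the derivatives of $H$ of orders one to three. By interpolation between $C^0$ and $C^6$, a small uniform error $\eta_0$ in $H-H_0$, modulo constants, therefore changes $\kappa$ and $\nu$ by $O(\sqrt{\eta_0})$.

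In the third case, (\ref{asc}) makes this change smaller than $\zeta/4$ once $Z$ is large and $\eps$ is small. There $1-\kappa_0\ge1/4$. Fix such a $Z$. In the other two cases, (\ref{asa}) and (\ref{asb}) give $\eta_0=O_Z(\sqrt{\delta_0})$, and $\delta_0^{1/4}\asymp\eps_b$. Proposition \ref{limits} supplies the ranges of $\kappa_0$ and $G$.
\end{IEEEproof}

\subsection{The exact protocol}

\begin{IEEEproof}[Proof of the upper bounds in Theorem \ref{main}]
Let $A_*$ be the quantity $A$ of (\ref{cond}) along $b_*$. Let $A_0$ be the same expression with $\kappa_0$ and $(1-\kappa_0)G$ in place of $\kappa$ and $\nu$. On the $X$ segment, by (\ref{speeds}),
\begin{equation}\label{ratio}
\frac{(\dot b/b)^2}{1-b^{-3}}=1+\frac1{b^2+b+1}\le\frac43 .
\end{equation}
On the $Y$ segment the left side of (\ref{ratio}) decreases, because $\dot b$ decreases and $b$ increases. Since also $|\ddot b/b|\le2$, Proposition \ref{close} gives
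\begin{equation}\label{err}
|A_*-A_0|\le2\zeta(1-\kappa_0)+2C_\zeta\eps_b .
\end{equation}
On the $X$ segment $\ddot b/b=1+b^{-3}$, so (\ref{range}) and (\ref{ratio}) yield
\begin{equation}\label{AX}
\frac{59}{180}\le A_0\le1+b^{-3}-\frac{1-\kappa_0}{9}.
\end{equation}
On the $Y$ segment $\ddot b/b=-(1-b^{-3})$, and we get
\begin{equation}\label{AY}
-(1-b^{-3})\big[\kappa_0+(1-\kappa_0)\Gamma\big]\le A_0\le0,\qquad
\Gamma=\frac{61}{80}\Big(1+\frac1{\beta^2+\beta+1}\Big).
\end{equation}

Let $\gamma\ge7/5$. Then $\beta^2>1.19$ and $\beta>1.09$. Hence $\Gamma<0.995$, and $1-b^{-3}>1/5$ on the $Y$ segment. Take $\zeta=1/2000$ and $C_1=2C_\zeta$. The first error term in (\ref{err}) is absorbed by the margins in (\ref{AX}) and (\ref{AY}). For small $\eps$ this leaves
\[
0\le A_*\le1+b^{-3}+C_1\eps_b\ \text{ on }X,\qquad
-(1-b^{-3})-C_1\eps_b\le A_*\le\tfrac12\ \text{ on }Y .
\]

Now traverse $b_*$ with its speed multiplied by $(1-L\eps_b)^{1/2}$, where $L=5C_1$ and $\eps$ is so small that $L\eps_b\le1/2$. For the new path,
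\[
A=(1-L\eps_b)A_*+\frac{\kappa L\eps_b}{24}\Big(\frac{\dot b_*}{b_*}\Big)^2 .
\]
The last term lies in $[0,L\eps_b/9]$, since $0\le\kappa\le2$. Therefore
\begin{align*}
0\le A&\le1+b^{-3}+(C_1-\tfrac89L)\eps_b\le1+b^{-3}&&\text{on }X,\\
1\ge A&\ge-(1-b^{-3})+(\tfrac15L-C_1)\eps_b=b^{-3}-1&&\text{on }Y .
\end{align*}
So (\ref{cond}) holds, and the trap (\ref{trap}) performs the exact transfer. Its duration is
\[
\int_0^{T_*}\frac{dt}{\sqrt{1-L\eps_{b_*(t)}}}\le T_*+L\eps^{1/6}\int_0^{T_*}b_*^{-1/12}\,dt .
\]
The last integral is bounded independently of $\gamma$, because $b_X(t)\ge\cosh t$ and $T_2\le\pi/2$.

For fixed $1<\gamma<7/5$ we have $\Gamma\le61/60$, so the bracket in (\ref{AY}) is at most $181/180<1.003^2$. Take $b(t)=b_*(t/1.003)$, which divides $A_*$ by $1.003^2$. Since $\beta>1$, the quantity $A_0/1.003^2$ satisfies both inequalities of (\ref{cond}) with a positive margin depending only on $\gamma$. By (\ref{err}), condition (\ref{cond}) holds once $\zeta$ and then $\eps$ are small.
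\end{IEEEproof}

The mechanism can be read from the limiting formula
\[
V_{xx}=\kappa u+(1-\kappa)\big[b^{-3}+G(\dot b/b)^2\big],
\]
where $u=\mp1$ is the bang-bang control. In the bulk $\kappa=1$, and the trap is that of \cite{SL}. The edge and the tail have less stretching to do. There the curvature is an average of $u$ and of the bracket, and Proposition \ref{limits} keeps this average within the bound when $\gamma\ge7/5$.

\subsection{The lower bound}

Write the minimum of (\ref{energy}) at $b=1$ as $\frac4{15}(\frac32+\eta)$. The Thomas-Fermi value corresponds to $\eta=0$, and $0\le\eta\le C\eps^2\ln(1/\eps)$ for small $\eps$ (cf.\ \cite{DPS}). For the upper estimate, use as a trial function the normalized multiple of $\min\{\sqrt{1-x^2},\,\eps^{-1/3}(1-x^2)\}$ on $[-1,1]$. The following proposition therefore completes the proof of Theorem \ref{main}.

\begin{proposition}
If $\gamma\ge1+2\sqrt\eta$, then $T_{\min}(\eps,\gamma)\ge T_*(\gamma)-\sqrt\eta$.
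\end{proposition}

\begin{IEEEproof}
Consider any admissible transfer in time $T$, and let $\rho=|\psi|^2$. Passing to the frame of the center of mass translates $V$ and adds an affine function to it, and does not change the end states. We may thus assume $\int x\rho=\int V_x\rho=0$. Since $V_x$ is $1$-Lipschitz, its variance is at most that of $x$, that is, $\int V_x^2\rho\le\int x^2\rho$. Define
\[
R^2=\frac{15}4\int x^2\rho,\qquad K=\frac{15}8\,\eps^2\!\int|\psi_x|^2,\qquad
U=\frac{15}{16}\int\rho^2,\qquad E=K+U .
\]
With $\rho_R=R^{-1}(1-x^2/R^2)_+$, the inequality $\rho^2\ge2\rho R^{-1}(1-x^2/R^2)-\rho_R^2$ integrates to $U\ge1/R$.

Let $J=\eps\operatorname{Im}(\bar\psi\psi_x)$. The energy and virial identities \cite{Glassey}, which extend to solutions in $\Sigma$ by the usual regularization, are
\[
R\dot R=\frac{15}4\int xJ,\qquad \dot E=-\frac{15}4\int V_xJ,\qquad
\frac{d}{dt}(R\dot R)=2K+U-\frac{15}4\int xV_x\rho .
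\]
The Cauchy-Schwarz inequality gives $\dot R^2\le2K$ and $\dot E\le R\sqrt{2K}$, and bounds the last term in absolute value by $R^2$. Hence
\begin{equation}\label{ineq}
\dot R\le\sqrt{2(E-1/R)},\qquad \dot E\le R\sqrt{2(E-1/R)},\qquad \ddot R\ge R^{-2}-R .
\end{equation}

For the stationary state $\Phi_b$ the virial identity reads $2K+U=R^2/b^3$, so $R\ge b$. In particular $\gamma':=R(T)\ge\gamma$, and $\dot R(T)=0$. At $t=0$ we have $E+R^2/2=3/2+\eta$, $R\ge1$ and $U+R^2/2\ge3/2$. Thus $E\le1+\eta$, $K\le\eta$ and $R^2=E+K\le1+2\eta$ at $t=0$.

\emph{Forward comparison.} The pair $(b_X,(1+b_X^2)/2)$ satisfies the first two relations of (\ref{ineq}) with equality. Their right sides increase with both $R$ and $E$, so a strict initial ordering persists. Since $(b_X^2)''\ge4$, we have $b_X(\sqrt\eta)^2\ge1+2\eta$. Comparing with $b_X(t+t_0)$ and letting $t_0\downarrow\sqrt\eta$, we get
\begin{equation}\label{fwd}
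R(t)\le b_X(t+\sqrt\eta).
\end{equation}

\emph{Backward comparison.} Let $\beta,T_1,T_2$ now correspond to $\gamma'$. We have $\beta^2\ge1+(\gamma'-1)^2/2\ge R(0)^2$ and $\beta<\gamma'$, so there is a last time $t_1$ with $R(t_1)=\beta$. By (\ref{fwd}), $t_1\ge T_1-\sqrt\eta$.

Suppose that $T-t_1<T_2$. Let $b_Y$ be the $Y$-trajectory coming to rest at $\gamma'$ at time $T$, and put $F=R-b_Y$. Then $F(t_1)<0$ and $F(T)=\dot F(T)=0$. On $[t_1,T]$ both $R$ and $b_Y$ exceed $1$, and (\ref{ineq}) gives
\[
\ddot F+kF\ge0,\qquad k=1+\frac{R+b_Y}{R^2b_Y^2}\le3 .
\]
Let $\ddot y+ky=0$ with $y(t_1)=0$ and $\dot y(t_1)=1$. Since $T-t_1<\pi/2<\pi/\sqrt3$, Sturm's theorem gives $y\ge0$ on $[t_1,T]$. Then $0\le\int_{t_1}^Ty(\ddot F+kF)\,dt=F(t_1)$, a contradiction. Therefore $T\ge T_*(\gamma')-\sqrt\eta$.

\emph{Monotonicity of $T_*$.} In (\ref{Tstar}) put $b=1+(\gamma-1)\alpha$ with $0<\alpha<1$. Then
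\[
\frac{v_X^2}{(\gamma-1)^2}=\alpha^2\,\frac{b^2+b+2}{b(b-1)},\qquad
\frac{v_Y^2}{(\gamma-1)^2}=(1-\alpha)\Big[1+\alpha+2\,\frac{1-(\gamma b)^{-1}}{\gamma-1}\Big].
\]
At fixed $\alpha$ both expressions decrease with $\gamma$, the second because $(\gamma b)^{-1}$ is convex in $\gamma$ and equals $1$ at $\gamma=1$. So $T_*$ is increasing, and $T_*(\gamma')\ge T_*(\gamma)$.
\end{IEEEproof}

We close with the behavior for large $\gamma$. By (\ref{speeds}), $T_1=\ln\beta+O(1)$ and $\beta\sim\gamma/\sqrt2$, while $T_2\le\pi/2$. Since Theorem \ref{main} is uniform in $\gamma$, for every fixed $\eps<\eps_0$
\[
T_{\min}(\eps,\gamma)=\ln\gamma+O(1)\qquad(\gamma\to\infty).
\]

\section{CONCLUSION AND FUTURE WORK}

For small $\eps$ and $\gamma\ge7/5$, the bang-bang time of \cite{SL} is the minimum time of exact ground-state transfer in the one-dimensional Gross-Pitaevskii equation, up to an error that vanishes with $\eps$ uniformly in $\gamma$. Shaping the trap at the edge and in the tail of the cloud removes all residual excitation within the original curvature bound, and no admissible shaping gives an asymptotically shorter time. For $1<\gamma<7/5$ a gap of $0.3\%$ remains, which comes only from the tail flow. It would be interesting to close it, to find a numerical value for $\eps_0$, and to treat condensates in two and three dimensions.

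\end{document}
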